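# A Short Proof of the Limit Theorem for the Jiang–Knight Diffusion Estimator, with the Exact Condition on the Kernel

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the kernel diffusion estimator of Jiang and Knight (1997) is consistent and asymptotically mixed normal at points visited by the process. As in their theorem, the time interval is fixed, the drift is bounded, the diffusion function is smooth, bounded and nondegenerate, and the bandwidth satisfies $nh_n\to\infty$ and $nh_n^3\to0$. The proof consists of one second-moment inequality and one parity argument. The published statement needs two corrections. Its variance lacks a constant factor, and its limit law requires a tail condition on the kernel, weaker than a finite first moment. We show that this condition is necessary and sufficient for the limit law to hold over all the models and bandwidths allowed. Consistency, and the limit law with a random centering, hold whenever the kernel is a bounded probability density.

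## 1. INTRODUCTION

This paper has two aims. The first is to prove the main theorem of Jiang and Knight (1997, Theorem 1) briefly, using only textbook facts about Brownian motion. The second is to determine the kernels for which that theorem is valid.

Florens-Zmirou (1993) estimated the diffusion function at a point by averaging the squared increments that start near that point. Jiang and Knight (1997) replaced her indicator window by a smooth kernel. Their proof expands the transition density, truncates fourfold integrals, imports two lemmas and a proposition from Florens-Zmirou, and ends with a functional martingale limit and F.B. Knight's time-change theorem. Jacod (2000) also studied kernel estimation on a fixed interval. Bandi and Phillips (2003) and Aït-Sahalia and Park (2016) developed theories that allow nonstationary processes and a growing time span.

The theorem has two difficulties. The denominator of the estimator must approach local time even when the window is much narrower than a typical increment, so that continuity of the path is not enough. The Gaussian limit of the numerator must then be shown to be independent of that local time. The shortest route we know in the literature is to quote the local time approximation of Jacod (1998) for the first point, and a general stable limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.28) for the second. The work then lies in the proofs of those results.

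Here both points are proved directly. For the first, the two-point densities of the sample, summed over the observation times, are uniformly Hölder continuous. This lets us exchange a shrinking window for a fixed one, and the same inequality controls the bias. For the second, the normalized complex exponential of the numerator is *exactly* orthogonal to every discrete stochastic integral, because each of its factors is even in the next increment. No density expansion, functional limit theorem, random time change, or martingale central limit theorem is used.

The devices have precedents. The change of scale appears in Jiang and Knight's proof, and its combination with Girsanov's theorem is used by Jacod (1998). Bounding occupation sums through two-point densities is a standard method; see Altmeyer (2017) and the references there. Division by conditional characteristic functions is classical (Jacod and Shiryaev, 2003, Chapter VIII). Obtaining independence from orthogonality to the driving Brownian motion underlies the stable limit theorems of Rootzén (1980) and Jacod. What we contribute is the short complete argument and the exact kernel condition, which we have not found elsewhere.

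Section 2 sets out the model. Section 3 states the results and compares them with the published statement. Section 4 applies them to particular kernels, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE MODEL: A DIFFUSION ON A FIXED INTERVAL

Fix $T>0$ and let

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le T, \tag{1}$$

on a filtered probability space with measure $P$. Here $W$ is a standard Brownian motion for the filtration, and the law of $X_0$ is arbitrary. We assume the following.

**B1.** The function $\mu$ is bounded and measurable. The function $\sigma$ is positive and twice continuously differentiable, and $\sigma$, $1/\sigma$, $\sigma'$, $\sigma''$ are bounded.

Condition B1 follows from condition A5 of Jiang and Knight. Fix a state $x$, and let $H$ be the event that $X$ visits $x$ during $[0,T]$. Define the local time and its time average by

$$L_T(x)=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_0^T 1\{|X_t-x|<\varepsilon\}\,dt,\qquad \Lambda=\frac{L_T(x)}{T}. \tag{2}$$

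As recalled in the Appendix, the limit exists a.s., $P(H)>0$, and $\Lambda>0$ a.s. on $H$.

## 3. ESTIMATION FROM DISCRETE OBSERVATIONS

### 3.1. The Limit Theorem for the Estimator of $\sigma^2(x)$

The process is observed at the times $t_j=jT/n$, $1\le j\le n$. The kernel $K$ and the bandwidth $h=h_n>0$ satisfy the following conditions.

**B2.** $K$ is a bounded probability density.

**B3.** $h\to0$ and $nh\to\infty$.

Jiang and Knight's condition A6 implies B2, since their kernel is positive, has integral one, is continuous, and vanishes at infinity. Put

$$\kappa=\int K^2,\qquad K_j=K\Big(\frac{X_{t_j}-x}{h}\Big),\qquad N_n=\sum_{j=1}^nK_j.$$

Their estimator, the corresponding average of the true diffusion function, and the variance estimator are

$$S_n=\frac{n}{TN_n}\sum_{j=1}^{n-1}K_j\,(X_{t_{j+1}}-X_{t_j})^2,\qquad \bar\sigma_n^2=\frac1{N_n}\sum_{j=1}^nK_j\,\sigma^2(X_{t_j}),\qquad \hat V_n=\frac{2\kappa S_n^2}{N_n}. \tag{3}$$

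A ratio with zero denominator is set to zero. One further condition is needed to center the limit law at $\sigma^2(x)$.

**B4.** With $m(R)=\int_{|u|\le R}uK(u)\,du$,

$$\sup_{R>0}\,R\int_{|u|>R}K(u)\,du<\infty\qquad\text{and}\qquad\sup_{R>0}|m(R)|<\infty.$$

Both suprema are at most $\int|u|K(u)\,du$, so a finite first moment is sufficient.

**THEOREM 1.** *Assume B1–B3, with $T$ fixed. The following hold conditionally on $H$, where $Z$ is a standard normal variable independent of $\Lambda$.*

*(i) In probability, $N_n/(nh)\to\Lambda$, $S_n\to\sigma^2(x)$, and $nh\hat V_n\to2\kappa\sigma^4(x)/\Lambda$.*

*(ii) In distribution, $\sqrt{nh}\,(S_n-\bar\sigma_n^2)/\sigma^2(x)\to\sqrt{2\kappa/\Lambda}\;Z$.*

*(iii) If in addition $nh^3\to0$ and B4 holds, then*

$$\sqrt{nh}\,\Big(\frac{S_n}{\sigma^2(x)}-1\Big)\xrightarrow{d}\sqrt{\frac{2\kappa}{\Lambda}}\;Z,\qquad \frac{S_n-\sigma^2(x)}{\hat V_n^{1/2}}\xrightarrow{d}Z. \tag{4}$$

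**Remark 1.1.** Jiang and Knight state the first limit in (4) as $L_T(x)^{-1/2}Z$, and the variance estimator as $S_n^2/N_n$. Their proof takes $T=1$, in which case $\Lambda=L_T(x)$. The factor $2\kappa$ equals one for Florens-Zmirou's window $K=\frac12 1_{(-1,1)}$, but (4) shows that it cannot be omitted in general. This factor is familiar from the later literature, and we claim no novelty for it.

**Remark 1.2.** Every model and every bandwidth allowed in the published theorem is covered. This includes the range $n^{-1}\ll h\ll n^{-1/2}$, in which the path typically moves much farther than the window width between observations.

### 3.2. The Necessity of the Tail Condition

The published theorem has no counterpart of B4. The next result shows that B4 excludes only kernels for which the published limit law is false.

**THEOREM 2.** *Let $K$ satisfy B2 but not B4. Take $T=1$, $\mu=0$, and $X_0=x=0$. There exist a smooth positive $\sigma$, constant outside a compact set, and bandwidths satisfying B3 and $nh^3\to0$, for which $\sqrt{nh}\,(S_n-\sigma^2(0))$ is not tight.*

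**Remark 2.1.** These models satisfy Jiang and Knight's conditions A1–A5. Hence a kernel satisfying their A6 gives (4) for all their models and bandwidths if and only if it satisfies B4. Theorem 2 plays no part in the proof of Theorem 1.

## 4. APPLICATION TO PARTICULAR KERNELS

The Gaussian kernel satisfies B4 and has $2\kappa=\pi^{-1/2}$. Standard errors computed from $S_n^2/N_n$ are therefore asymptotically too large by the factor $\pi^{1/4}\approx1.33$.

The Cauchy kernel has no first moment. It nevertheless satisfies B4, since the first supremum is at most $2/\pi$ and $m\equiv0$. Theorem 1(iii) applies with $2\kappa=1/\pi$.

The density proportional to $(1+u^2)^{-3/4}$ satisfies A6, but $R\int_{|u|>R}K$ grows like $R^{1/2}$. By Theorem 2, it gives a counterexample to the published limit law that no change of the variance can repair.

## 5. CONCLUSION

For a nondegenerate diffusion satisfying B1 and observed on a fixed interval, the corrected Jiang–Knight theorem follows from a second-moment inequality for occupation sums and the evenness of squared Brownian increments. The same inequality identifies the kernels for which $nh^3\to0$ always makes the bias negligible. We have not considered Jiang and Knight's separate results on the marginal density and the drift, which concern a growing time span.

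## APPENDIX: PROOFS OF THE THEOREMS

### A.1. Proof of Theorem 1

Replacing $X_t$ by $X_{Tt}-x$, we may take $T=1$ and $x=0$. Write $a=\sigma^2$. The letter $C$ denotes constants that depend only on $\sigma$ and the kernels involved.

Let $s(z)=\int_0^z du/\sigma(u)$ and $Y=s(X)$. Itô's formula gives

$$dY_t=(\mu/\sigma-\sigma'/2)(X_t)\,dt+dW_t.$$

The drift is bounded. By Girsanov's theorem, $Y$ is therefore a Brownian motion started at $Y_0$ under a probability $Q$ equivalent to $P$. **From now on, $E$ denotes expectation under $Q$.** Convergence in probability and tightness are the same under both measures.

Let $(\mathcal G_t)$ be the completed filtration of $Y$, and put

$$\xi_j=\sqrt n\,(Y_{(j+1)/n}-Y_{j/n}),\qquad 1\le j\le n-1.$$

Under $Q$, $\xi_j$ is standard normal and independent of $\mathcal G_{j/n}$. We use two more textbook facts (Revuz and Yor, 1999, Sections VI.1–2 and V.3).

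*Local time.* The occupation measure of $Y$ on $[0,1]$ a.s. has a continuous density $\ell$. Moreover, $\ell(0)>0$ a.s. on the event that $Y$ visits $0$. That event is $H$, and it has positive probability. Thus (2) holds with $\Lambda=\ell(0)/\sigma(0)$.

*Itô's representation.* Every $G\in L^2(\mathcal G_1,Q)$ equals $E[G\mid\mathcal G_0]+\int_0^1\eta_t\,dY_t$, with $\eta$ predictable and $E\int_0^1\eta_t^2\,dt<\infty$. The usual approximation of $\eta$ by its average over the preceding grid interval then gives

$$G_n:=E[G\mid\mathcal G_0]+\sum_{j=1}^{n-1}\eta_{n,j}\,\xi_j\longrightarrow G\quad\text{in }L^2, \tag{A.1.1}$$

where $\eta_{n,j}=\sqrt n\int_{(j-1)/n}^{j/n}\eta_t\,dt$ is square integrable and $\mathcal G_{j/n}$-measurable.

We prove two propositions, one for the denominator of $S_n$ and one for its numerator. Set

$$A_n(f)=\frac1n\sum_{j=1}^nf(X_{j/n}),\qquad J_h(z)=\frac1hJ\Big(\frac zh\Big),\qquad r(z)=\min(1,|z|)^{1/4}.$$

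For any probability density $J$, dominated convergence gives $\int J_h\,r=\int J(u)\,r(hu)\,du\to0$.

**PROPOSITION 1.** *For every bounded integrable $f$,*

$$EA_n(|f|)\le C\int|f|,\qquad E\big[A_n(f)^2\big]\le\frac Cn\int f^2+C\Big(\Big|\int f\Big|+\int|f|\,r\Big)^2. \tag{A.1.2}$$

*Under B3, it follows that $A_n(J_h)\to\Lambda$ in probability for every bounded probability density $J$.*

**Proof.** Under $Q$, the transition density of $X$ is

$$q_t(y,z)=\frac1{\sigma(z)\sqrt{2\pi t}}\exp\Big(-\frac{(s(z)-s(y))^2}{2t}\Big).$$

For $t\le1$ we have $q_t\le Ct^{-1/2}$ and $|\nabla q_t|\le Ct^{-1}$. For functions on $\mathbb R^2$, let $\|\cdot\|$ be the supremum norm plus the Hölder seminorm of order $1/2$. This norm is submultiplicative. Since $\min(t^{-1/2},d/t)\le t^{-3/4}d^{1/2}$ for $d\ge0$, we have $\|q_t\|\le Ct^{-3/4}$, and so

$$\frac1n\sum_{j=1}^n\|q_{j/n}\|\le C.$$

This gives the first inequality. For the second, the Markov property gives

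$$E\big[A_n(f)^2\big]=\frac1nEA_n(f^2)+\iint f(y)f(z)\,\Gamma(y,z)\,dy\,dz,$$

where

$$\Gamma(y,z)=\frac2{n^2}\sum_{1\le j<k\le n}E\big[q_{j/n}(X_0,y)\big]\,q_{(k-j)/n}(y,z),\qquad\text{so that }\|\Gamma\|\le C.$$

Write $\Gamma(y,z)$ as the sum of the four terms

$$\Gamma(0,0),\qquad\Gamma(y,0)-\Gamma(0,0),\qquad\Gamma(0,z)-\Gamma(0,0),\qquad\Gamma(y,z)-\Gamma(y,0)-\Gamma(0,z)+\Gamma(0,0).$$

Their absolute values are at most $C$, $Cr(y)$, $Cr(z)$, and $C\min(r(y)^2,r(z)^2)\le Cr(y)r(z)$, respectively. Integrating each term against $f(y)f(z)$ proves (A.1.2).

Now fix $\varepsilon>0$ and let $I=\frac12 1_{(-1,1)}$. Apply (A.1.2) to $f=J_h-I_\varepsilon$. Here $\int f=0$, $\int f^2\le C(1/h+1/\varepsilon)$, and $\int|f|r\le o(1)+\varepsilon^{1/4}$. Since $nh\to\infty$,

$$\limsup_{n\to\infty}E\big[(A_n(J_h)-A_n(I_\varepsilon))^2\big]\le C\varepsilon^{1/2}.$$

The path is continuous and a.s. spends zero time at $\pm\varepsilon$, so $A_n(I_\varepsilon)\to\int_0^1I_\varepsilon(X_t)\,dt$ a.s. By (2), this integral tends to $\Lambda$ as $\varepsilon\downarrow0$. This proves Proposition 1.

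**PROPOSITION 2.** *For each $n$, let $w_1,\dots,w_{n-1}$ be real random variables such that $w_j$ is $\mathcal G_{j/n}$-measurable. Suppose that $|w_j|\le\delta_n$ for constants $\delta_n\to0$, and that $\sum_jw_j^2\to V<\infty$ in probability. Put $M_n=\sum_jw_j(\xi_j^2-1)$. Then, for every $F\in L^1(Q)$,*

$$E\big[Fe^{iM_n}\big]\to E\big[Fe^{-V}\big].$$

**Proof.** By conditioning and approximation in $L^1$, we may assume that $F$ is bounded, $\mathcal G_1$-measurable, and zero outside $\{V<c\}$ for some constant $c$. Put $v_j=w_j1\{w_1^2+\dots+w_j^2\le c\}$, so that $\sum v_j^2\le c$.

For a standard normal $\xi$ and real $v$,

$$\phi(v):=Ee^{iv(\xi^2-1)}=e^{-iv}(1-2iv)^{-1/2}.$$

Hence $|\phi(v)|^{-1}=(1+4v^2)^{1/4}\le e^{v^2}$, and $\phi(v)=\exp(-v^2+O(|v|^3))$ as $v\to0$. Define

$$u_j=\frac{e^{iv_j(\xi_j^2-1)}}{\phi(v_j)},\qquad U_n=\prod_{j=1}^{n-1}u_j,\qquad\text{so that }|U_n|\le e^c.$$

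By construction, and because $u_j$ is even in $\xi_j$,

$$E[u_j\mid\mathcal G_{j/n}]=1,\qquad E[u_j\xi_j\mid\mathcal G_{j/n}]=0.$$

Successive conditioning gives $E[U_n\mid\mathcal G_0]=1$ and $E[U_n\eta_{n,j}\xi_j]=0$. Thus, for $G$ and $G_n$ as in (A.1.1), we have $E[U_nG_n]=EG$ exactly. Therefore

$$|E[U_nG]-EG|\le e^c\,E|G-G_n|\to0. \tag{A.1.3}$$

Take $G=Fe^{-V}$. On $\{V<c\}$, outside an event whose probability tends to zero, $v_j=w_j$ for all $j$, and then

$$U_n=\exp\Big(iM_n+\sum_j w_j^2+O(c\delta_n)\Big).$$

So $U_nG-Fe^{iM_n}$ is uniformly bounded and tends to zero in probability. Together with (A.1.3), this proves Proposition 2.

**Parts (i) and (ii).** Proposition 1 gives $N_n/(nh)=A_n(K_h)\to\Lambda$. Put

$$f_n=K_h\cdot(a-a(0)),\qquad b_n=A_n(f_n)=A_n(K_h)\,(\bar\sigma_n^2-a(0)),\qquad w_j=\frac{K_j\,a(X_{j/n})}{\sqrt{nh}}.$$

Then $|w_j|\le C/\sqrt{nh}$ for $1\le j\le n$. Also $|a-a(0)|+|a^2-a(0)^2|\le Cr$, and $EA_n(K_hr)\to0$ by (A.1.2). Using Proposition 1 with $J=K^2/\kappa$, we obtain, in probability,

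$$b_n\to0,\qquad\sum_{j=1}^{n-1}w_j^2=\kappa A_n(J_h\,a^2)-w_n^2\to\kappa a(0)^2\Lambda. \tag{A.1.4}$$

The inverse $g=s^{-1}$ satisfies $(g')^2=a\circ g$, which is a Lipschitz function. Since $X=g(Y)$, the mean value theorem gives

$$n(X_{(j+1)/n}-X_{j/n})^2=a(X_{j/n})\,\xi_j^2+\rho_j,\qquad|\rho_j|\le Cn^{-1/2}|\xi_j|^3.$$

Substituting in (3), with $M_n$ as in Proposition 2, we find

$$\sqrt{nh}\,A_n(K_h)\,(S_n-\bar\sigma_n^2)=M_n-w_n+\frac1{\sqrt{nh}}\sum_{j=1}^{n-1}K_j\rho_j. \tag{A.1.5}$$

Here $w_n\to0$. The last term has $L^1$ norm at most $C\sqrt h$, because $\xi_j$ is independent of $K_j$ and $EN_n\le Cnh$.

For real $\theta$ and $\theta'$, apply Proposition 2 to the weights $\theta w_j$, with $F=e^{i\theta'\Lambda}1_H\,dP/dQ$. By (A.1.4) and Lévy's continuity theorem,

$$(M_n,\Lambda)\xrightarrow{d}\big(a(0)\sqrt{2\kappa\Lambda}\,Z,\ \Lambda\big)\quad\text{under }P(\cdot\mid H).$$

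Since $A_n(K_h)\to\Lambda>0$ on $H$, dividing (A.1.5) by $a(0)A_n(K_h)$ proves (ii), jointly with $\Lambda$. In particular, $S_n-\bar\sigma_n^2\to0$ on $H$. Since $b_n\to0$, we get $S_n\to a(0)$ on $H$, and (i) follows.

**Part (iii).** By (i) and the joint convergence just proved, both limits in (4) follow once $\sqrt{nh}\,b_n\to0$ in probability. If $K$ has a finite first moment, this is immediate: (A.1.2) gives $E|b_n|\le Ch\int|u|K(u)\,du$, and $nh^3\to0$.

In general, the first bound in B4 gives

$$\int K_h\,r^5=\int_0^1\int_{|u|>v^{4/5}/h}K(u)\,du\,dv\le Ch\int_0^1v^{-4/5}\,dv\le Ch.$$

By B1,

$$|a(z)-a(0)|\le Cr(z)^4,\qquad\big|a(z)-a(0)-a'(0)z1\{|z|\le1\}\big|\le Cr(z)^8.$$

Since $r\le1$ and $K_h\le C/h$, it follows that

$$\int f_n^2\le C,\qquad\int|f_n|\,r\le Ch,\qquad\int f_n=a'(0)\,h\,m(1/h)+O(h). \tag{A.1.6}$$

The second bound in B4 and (A.1.2) now give $nh\,E[b_n^2]\le C(h+nh^3)\to0$. ∎

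### A.2. Proof of Theorem 2

Here $H$ is the whole sample space. By Theorem 1(i) and (ii), it suffices to arrange that $\sqrt{nh}\,b_n$ is not tight under $Q$.

If the first supremum in B4 is infinite (Case 1), put $\lambda(R)=R\int_{R<|u|\le2R}K$. This function is unbounded, because $R\int_{|u|>R}K=\sum_{l\ge0}2^{-l}\lambda(2^lR)$. Otherwise (Case 2), put $\lambda(R)=|m(R)|$, which is then unbounded. In both cases $\lambda(R)\le R$.

Choose $R_k$ so that $1\le\lambda(R_k)\to\infty$ and the integers $n_k=\lceil R_k^3/\lambda(R_k)\rceil\ge R_k^2$ are strictly increasing. Set $h_{n_k}=1/R_k$, and set $h_n=n^{-1/2}$ for all other $n$. Along the subsequence $n_k$, writing $\lambda=\lambda(R_k)$, we have

$$1/n\le h^2,\qquad1/\lambda\le nh^3\le2/\lambda. \tag{A.2.1}$$

So the whole sequence satisfies B3 and $nh^3\to0$. Along $n_k$ we also have $\sqrt{nh}\,h\lambda\ge\sqrt\lambda\to\infty$. It therefore suffices to show that $b_n/(h\lambda)$ does not tend to zero in probability along $n_k$.

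*Case 1.* Choose a smooth $\sigma\ge1$ with $\sigma(0)=1$ and $\sigma^2(z)=2$ for $|z|\ge1$. Let $f=K_h1\{1<|z|\le2\}$. Then

$$b_n\ge A_n(f)\ge0,\qquad\int f=h\lambda,\qquad\int f^2\le C\lambda.$$

The density $q_t(0,z)$ is bounded away from zero for $1/2\le t\le1$ and $|z|\le2$. Hence $EA_n(f)\ge ch\lambda$ for some $c>0$. By (A.1.2) and (A.2.1), $E[A_n(f)^2]\le C(h\lambda)^2$. The Paley–Zygmund inequality now gives

$$Q\big(b_n\ge ch\lambda/2\big)\ge\frac{(EA_n(f))^2}{4E[A_n(f)^2]}\ge\frac{c^2}{4C}>0.$$

*Case 2.* Choose a smooth positive $\sigma$, constant outside a compact set, with $a'(0)=1$. The estimates (A.1.6) used only the first bound in B4, so they still hold. Thus $c_n=\int f_n$ satisfies $|c_n|/(h\lambda)\to1$. For large $k$, the function $f=f_n/c_n-K_h$ has integral zero, and by (A.1.6) and (A.2.1),

$$\frac1n\int f^2\le\frac C{\lambda^2}+\frac C{nh}\to0,\qquad\int|f|\,r\le\frac C\lambda+\int K_h\,r\to0.$$

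By (A.1.2), $b_n/c_n-A_n(K_h)\to0$ in $L^2$. Hence $|b_n|/(h\lambda)\to\Lambda>0$ in probability along $n_k$. ∎
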